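\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{algo}[thm]{Algorithm}
\numberwithin{equation}{section}

\title[The Smallest Models of Herbrand Formulae]{The Smallest Models of Herbrand Formulae without Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how large the smallest model of a satisfiable Herbrand formula can be. Herbrand formulae are prenex conjunctions of literals, here always without names, function symbols or identity. Lampert's decision procedure reduces their refutability to that of formulae with two literals and makes no reference to models. It is shown that every satisfiable formula with two literals has a model with four elements, whatever its prefix, and that the worst case for $r$ literals is exactly $4^{\lfloor r^{2}/4\rfloor}$ if arities are unrestricted. For $n$ quantifiers, the worst case is $\max_{m}m^{n-m}$ up to a polynomial factor. For formulae with $\ell$ symbols, it is $2^{\Theta(\ell)}$. The upper bounds rest on a criterion of satisfiability that refers only to the order of the quantifiers and to connectivity in undirected graphs. This criterion also shows that satisfiability is complete for deterministic logarithmic space, although the unification problem to which it is usually reduced is complete for polynomial time.
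\end{abstract}

\maketitle

\section{Introduction}

\begin{defi}
A \emph{Herbrand formula} is a closed formula
\[
Q_{1}v_{1}\ldots Q_{n}v_{n}(L_{1}\wedge\ldots\wedge L_{r}),
\]
where the $Q_{i}$ are quantifiers, the $v_{i}$ are distinct variables, and the $L_{i}$ are literals without names, function symbols or identity. If $\phi$ is satisfiable, $\mu(\phi)$ denotes the least cardinality of a model of $\phi$.
\end{defi}

The standard way of deciding these formulae is to skolemize them and to test their literals for unifiability; cf.\ \cite{Boerger}, section 8.2.2. Lampert \cite{Lampert} stays within pure first-order logic instead. He passes to the subformulae with two literals and specifies syntactic conditions under which such a subformula cannot be refuted. His argument is deliberately independent of semantics. So when the procedure answers `not contradictory', it says nothing about a model. I will ask how many elements such a model needs, first for two literals and then in general.

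It is known that finitely many elements suffice, even if function symbols are admitted. This follows from the existence of finite algebras in which non-unifiable terms never take the same value; cf.\ Gladstone \cite{Gladstone}, Hobby \cite{Hobby}, and Bova and Mogavero \cite{Bova}. With function symbols, however, the number of literals does not bound the size of the model. The satisfiable formula $\forall x(F(x,x)\wedge\neg F(x,f^{d!}(x)))$ has no model with at most $d$ elements, because every map of such a domain into itself has a point whose period divides $d!$. In pure first-order logic, there is a bound, and it can be determined exactly.

\begin{thm}\label{literals}
For $p,q\geq1$, the maximum of $\mu(\phi)$ over all satisfiable Herbrand formulae with $p$ unnegated and $q$ negated literals, of any arity, is $4^{pq}$. Consequently, the maximum for $r\geq2$ literals is $4^{\lfloor r^{2}/4\rfloor}$. In particular, it is $4$ for two literals.
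\end{thm}

Two other natural measures of a formula lead to different rates of growth. The \emph{length} of a formula is its number of symbols, where each occurrence of a variable or predicate letter counts as one symbol. Let $M(n)=\max_{1\leq m\leq n}m^{n-m}$.

\begin{thm}\label{measures}\hfill
\begin{enumerate}
\item The maximum of $\mu(\phi)$ over all satisfiable Herbrand formulae of length at most $\ell$ is $2^{\Theta(\ell)}$.
\item For $n\geq2$, the maximum $H(n)$ of $\mu(\phi)$ over all satisfiable Herbrand formulae with $n$ quantifiers satisfies
\[
M(n-1)\leq H(n)\leq 4n^{3}M(n+3).
\]
Hence, $H(n)$ and $M(n)$ differ by at most a polynomial factor, and
\[
\ln H(n)=n(\ln n-\ln\ln n-1+o(1)).
\]
\end{enumerate}
\end{thm}

Tight bounds on the size of models are known for some other decidable fragments, such as Maslov's class $\overline{\mathrm K}$, where the answer is $2^{\Theta(\ell\log\ell)}$ \cite{FKM}, and the guarded fragment \cite{Fiuk}. Neither fragment contains the Herbrand formulae, for which I know of no earlier tight bounds and of no earlier bound in terms of the number of literals alone.

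The criterion of satisfiability behind these theorems also settles the complexity of the decision problem. Let $\mathsf L$ and $\mathsf P$ denote deterministic logarithmic space and polynomial time.

\begin{thm}\label{logspace}
Satisfiability of Herbrand formulae is in $\mathsf L$. It is $\mathsf L$-hard under $\mathsf{NC}^{1}$ reductions, even for two literals (of unrestricted arity).
\end{thm}

Unification of arbitrary terms is $\mathsf P$-complete \cite{Dwork}. The same has been asserted of the problem in Theorem \ref{logspace}; cf.\ the proof of Lemma 9.2 in \cite{Jaakkola}, which refers to \cite{Boerger}, Theorem 8.2.6. Unless $\mathsf L=\mathsf P$, this assertion cannot be upheld for formulae without function symbols. In this sense, the decision to avoid general unification pays off.

Several ideas used below are due to others. The criterion in section \ref{obstructions} is a graph-theoretic counterpart of the conditions in \cite{Lampert}, sections 11 and 13, although I do not rely on any result of that paper. Separating terms by affine operations over the two-element field, and combining such separations by products, is the method of Braitt, Hobby and Silberger \cite{Braitt} and of \cite{Hobby}. The point of section \ref{four} is that two coordinates always suffice in the pure case. The random tournaments in section \ref{labels} are a variant of those of Erd\H{o}s \cite{Erdos}. Fiuk, Kiero\'nski and Michielini \cite{FKM} used such tournaments to construct small models for $\overline{\mathrm K}$.

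In sections \ref{strategies} to \ref{four}, I will establish the criterion and the upper bound of Theorem \ref{literals}. Section \ref{lower} supplies the matching lower bound, and section \ref{decision} proves Theorem \ref{logspace}. In section \ref{labels}, I will describe a second construction of models, from which Theorem \ref{measures} is derived in section \ref{quantifiers}. Section \ref{outlook} lists what remains open.

\section{Strategies and Collisions}\label{strategies}

This section restates the existence of a model as a condition on pairs of literals.

Let $\phi$ be a Herbrand formula. I write $v<v'$ if $v$ is quantified before $v'$. The letter $x$ stands for universal variables, the letters $u,w,y$ for existential variables, and $v$ for variables of either kind. Each predicate letter has a fixed arity.

\begin{defi}
An \emph{opposed pair} of $\phi$ consists of an unnegated literal $Fv_{1}\ldots v_{s}$ and a negated literal $\neg Fv'_{1}\ldots v'_{s}$ of $\phi$ with the same predicate letter.
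\end{defi}

\begin{defi}
A \emph{strategy} on a non-empty set $D$ assigns to each existential variable $y$ a function $f_{y}$ that computes an element of $D$ from values in $D$ for the universal variables $x<y$. A \emph{play} of the strategy is an assignment $a$ of elements of $D$ to all variables such that $a(y)=f_{y}((a(x))_{x<y})$ for every $y$.
\end{defi}

In defining a strategy, one may let the value of $y$ refer to earlier existential variables as well, since their values are determined by earlier universal variables.

\begin{defi}
A \emph{collision} for the opposed pair $Fv_{1}\ldots v_{s}$, $\neg Fv'_{1}\ldots v'_{s}$ is a pair of plays $(a,b)$ with $a(v_{i})=b(v'_{i})$ for $i=1,\ldots,s$. A strategy \emph{separates} the opposed pair if it has no collision for it.
\end{defi}

\begin{thm}\label{semantic}
$\phi$ has a model with domain $D$ iff some strategy on $D$ separates all opposed pairs of $\phi$.
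\end{thm}

\begin{proof}
Given a model, choose witnesses for the existential quantifiers. This yields a strategy whose plays satisfy the matrix. A collision would produce a tuple that both belongs and does not belong to a relation. Conversely, given a separating strategy, interpret each $F$ as the set of tuples that the unnegated $F$-literals take in plays. Then every play satisfies the unnegated literals by definition and the negated literals because there are no collisions.
\end{proof}

\section{Obstructions}\label{obstructions}

Whether an opposed pair can be separated depends on two undirected graphs. Both have two vertices $v^{+}$ and $v^{-}$ for each variable $v$ of $\phi$. The vertices of existential variables are called \emph{existential vertices}. The letters $\sigma,\tau$ range over the two signs.

\begin{defi}\label{graphs}
Let $P$ be the opposed pair $Fv_{1}\ldots v_{s}$, $\neg Fv'_{1}\ldots v'_{s}$.
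\begin{enumerate}
\item The graph $G(P)$ has an edge between $v_{i}^{+}$ and $(v'_{i})^{-}$ for $i=1,\ldots,s$.
\item The \emph{pivot} $y_{*}$ is the last existential variable $y$ such that $y^{+}$ and $y^{-}$ are connected in $G(P)$, if there is one. The variables $v\leq y_{*}$ are \emph{shared}. If there is no pivot, no variable is shared.
\item The graph $G^{*}(P)$ results from $G(P)$ by adding an edge between $v^{+}$ and $v^{-}$ for each $v<y_{*}$. This edge is the \emph{bridge} of $v$.
\end{enumerate}
\end{defi}

Thus, the two vertices of a shared variable are always connected in $G^{*}(P)$. Two plays $a,b$ give the \emph{value} $a(v)$ to $v^{+}$ and the value $b(v)$ to $v^{-}$. They form a collision iff these values are constant on each component of $G(P)$. In particular, $a(y_{*})=b(y_{*})$ in every collision.

\begin{defi}\label{defobs}
An \emph{obstruction} of $P$ is a configuration of one of the following kinds:
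\begin{description}
\item[O1] $u^{\sigma}$ and $w^{\tau}$ are connected in $G^{*}(P)$, where $u\neq w$.
\item[O2] $w^{\sigma}$ and $x^{\sigma}$ are connected in $G^{*}(P)$, where $x<w$.
\item[O3] In $G(P)$, the vertex $x^{+}$ is connected to $(w')^{-}$ and the vertex $(x')^{-}$ is connected to $w^{+}$, where $x<w$ and $x'<w'$. The cases $x=x'$ and $w=w'$ are allowed.
\end{description}
\end{defi}

These configurations obstruct a refutation. They correspond roughly to the criteria C1, C5U1 and C3U1 of \cite{Lampert}, but they are read off the given formula without any transformation.

\begin{exa}\label{exobs}
The following formulae have obstructions of the kinds O1, O2 and O3, respectively:
\begin{gather}
\exists u\exists w\forall x\exists y(Fyxw\wedge\neg Fyux)\label{ex1}\\
\forall x\exists y\forall x'(Fxy\wedge\neg Fx'x')\label{ex2}\\
\forall x\forall x'\exists y(Fxy\wedge\neg Fyx')\label{ex3}
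\end{gather}
In (\ref{ex1}), the pivot is $y$, and the path $u^{-},x^{+},x^{-},w^{+}$ uses the bridge of $x$. In (\ref{ex2}), the path is $y^{+},(x')^{-},x^{+}$. In (\ref{ex3}), take $w=w'=y$.
\end{exa}

\begin{thm}\label{collide}
If $P$ has no obstruction, then every strategy has a collision for $P$.
\end{thm}

\begin{proof}
Unless stated otherwise, components are those of $G^{*}(P)$. Since O1 fails, a component contains vertices of at most one existential variable. If there is such a variable, call it the \emph{owner} of the component.

Consider a component $K\ni w^{\sigma}$ whose owner $w$ is not shared. If $K$ contained a vertex of a shared variable $v$, it would contain both vertices of $v$. As $v<w$, this would be an obstruction O1 or O2. So $K$ contains no bridge and is a component of $G(P)$. By the choice of the pivot, it does not contain both vertices of $w$. We have shown:
\begin{itemize}
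\item[($*$)] A component whose owner is not shared is a component of $G(P)$ and has exactly one existential vertex.
\end{itemize}

For components $K,K'$ with owners, write $K\Rightarrow K'$ if there are $x^{\sigma}\in K$ and $w^{\sigma}\in K'$ with $x<w$. I claim that this relation has no cycle. It has no loop because O2 fails.

Suppose that $K\Rightarrow K'$ is witnessed by $x<w$ and that $w$ is shared. Then $x$ is shared, so both of its vertices lie in $K$. Since O2 fails, the owner $u$ of $K$ satisfies $u<x<w$. In particular, $u$ is shared too. Following a cycle backwards from a component with a shared owner would therefore yield an infinite decreasing sequence of owners. Hence, ($*$) applies to all components on a cycle.

Now take a shortest cycle. Suppose that two of its components $K_{1},K_{2}$ have existential vertices $w_{1}^{\sigma},w_{2}^{\sigma}$ of the same sign, with $w_{1}<w_{2}$. The predecessor $K$ of $K_{1}$ contains some $x^{\sigma}$ with $x<w_{1}<w_{2}$. Then $K\Rightarrow K_{2}$, which gives a shorter cycle omitting $K_{1}$. So a shortest cycle consists of exactly two components, with existential vertices $w^{+}$ and $(w')^{-}$. By ($*$), its two arrows constitute an obstruction O3. This proves the claim.

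Let a strategy on $D$ be given. Assign an arbitrary element of $D$ to each component without an owner. Treat the other components in an order compatible with $\Rightarrow$. To the component of $w^{\sigma}$, assign the value of $f_{w}$ at the elements already assigned to the components of the vertices $x^{\sigma}$ with $x<w$. This is unambiguous. Indeed, if the component contains both $w^{+}$ and $w^{-}$, then $w$ is shared by ($*$), and so $x^{+}$ and $x^{-}$ lie in one component for each $x<w$.

Let $a(v)$ and $b(v)$ be the elements assigned to the components of $v^{+}$ and $v^{-}$. Then $a$ and $b$ are plays, and they form a collision.
\end{proof}

\section{Models with Four Elements}\label{four}

Let $\mathbb F_{2}$ be the field with two elements. I write $d[1]$ and $d[2]$ for the coordinates of $d\in\mathbb F_{2}^{2}$. In the definition of a strategy, $v[1]$ and $v[2]$ are the coordinates of the value of $v$.

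\begin{thm}\label{fourthm}
If $P$ has an obstruction, then some strategy on $\mathbb F_{2}^{2}$ separates $P$.
\end{thm}

\begin{proof}
All coordinates of existential variables that are not specified below are $0$.

Suppose first that the obstruction is of kind O1 or O2. Fix a simple path in $G^{*}(P)$ between its two vertices. Put
\[
w[1]:=1\quad\text{in case O1},\qquad w[1]:=x[1]+1\quad\text{in case O2}.
\]
For any two plays, the values of the two ends of the path then differ in their first coordinate. Let $W$ be the set of variables whose bridges lie on the path. If $W\neq\emptyset$, there is a pivot, and it comes after all members of $W$. In this case, put
\[
y_{*}[2]:=\sum_{v\in W}v[1].
\]
Assume that $(a,b)$ is a collision. Then
\begin{equation}\label{parity}
\sum_{v\in W}\bigl(a(v)[1]+b(v)[1]\bigr)=0,
\end{equation}
either because $W$ is empty or because $a(y_{*})=b(y_{*})$. Along the path, the value does not change at an edge of $G(P)$. At the bridge of $v$, its first coordinate changes by $a(v)[1]+b(v)[1]$. By (\ref{parity}), the two ends of the path have the same first coordinate, a contradiction.

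If the obstruction is of kind O3, put
\[
w[2]:=x[1],\qquad w'[1]:=x'[2]+1.
\]
These two stipulations are compatible even if $w=w'$. A collision would satisfy $a(w)=b(x')$ and $b(w')=a(x)$. Hence,
\[
a(x)[1]=a(w)[2]=b(x')[2]=b(w')[1]+1=a(x)[1]+1,
\]
which is impossible.
\end{proof}

\begin{exa}
Formula (\ref{ex3}) is true in $\mathbb F_{2}^{2}$ if $F$ holds of $(d,d')$ just when $d[1]=d'[2]$. The witness for $y$ is $(x'[2]+1,\,x[1])$.
\end{exa}

\begin{thm}\label{criterion}
A Herbrand formula is satisfiable iff each of its opposed pairs has an obstruction. If it is satisfiable and has $N$ opposed pairs, then it has a model with $4^{N}$ elements.
\end{thm}

\begin{proof}
If some pair has no obstruction, there is no model by Theorems \ref{semantic} and \ref{collide}. Otherwise, choose a strategy for each pair according to Theorem \ref{fourthm}, and apply these strategies factor by factor on $(\mathbb F_{2}^{2})^{N}$. (For $N=0$, this set has one element.) A collision for a pair would project to a collision in the factor belonging to that pair. So all pairs are separated, and Theorem \ref{semantic} applies.
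\end{proof}

\section{The Lower Bound for Literals}\label{lower}

The product in the last proof looks wasteful, since it spends two new coordinates on every opposed pair. This section shows that, in the worst case, not a single element can be saved. The argument is an entropy estimate for a probability distribution that is preserved by the witness function.

\begin{thm}\label{entropy}
Let $D$ be finite and non-empty, and let $f\colon D^{N}\times D^{N}\to D$. Suppose that there are no $j\leq N$ and $s,t,s',t'\in D^{N}$ with
\begin{equation}\label{forbidden}
s_{j}=f(s',t')\quad\text{and}\quad f(s,t)=t'_{j}.
\end{equation}
Then $|D|\geq4^{N}$.
\end{thm}

\begin{proof}
Let $R_{j}=\{(s_{j},f(s,t)):s,t\in D^{N}\}$. For all $s,t\in D^{N}$ and all $j$,
\begin{equation}\label{inout}
(s_{j},f(s,t))\in R_{j}\quad\text{and}\quad(f(s,t),t_{j})\notin R_{j}.
\end{equation}
The first statement holds by definition, and the second restates the hypothesis.

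Map each probability distribution $\nu$ on $D$ to the distribution of $f(s,t)$, where the $2N$ arguments are drawn independently according to $\nu$. This is a continuous map of a simplex into itself. By Brouwer's theorem, it has a fixed point $\nu$. Put
\[
\alpha_{j}(d)=\nu\{c:(c,d)\in R_{j}\},\qquad
\beta_{j}(d)=\nu\{c:(d,c)\notin R_{j}\},\qquad
\delta_{j}=(\nu\times\nu)(R_{j}).
\]
Then $\sum_{d}\nu(d)\alpha_{j}(d)=\delta_{j}$ and $\sum_{d}\nu(d)\beta_{j}(d)=1-\delta_{j}$. By the fixed point property, (\ref{inout}) and independence,
\[
\nu(d)=\Pr[f(s,t)=d]\leq\prod_{j=1}^{N}\alpha_{j}(d)\beta_{j}(d).
\]
In the following sums, $d$ ranges over the support of $\nu$, where all factors of this product are positive. Using the concavity of the logarithm in the first and third inequalities, we obtain
\begin{align*}
-\log_{2}|D|\leq\sum_{d}\nu(d)\log_{2}\nu(d)
&\leq\sum_{j=1}^{N}\sum_{d}\nu(d)\bigl(\log_{2}\alpha_{j}(d)+\log_{2}\beta_{j}(d)\bigr)\\
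&\leq\sum_{j=1}^{N}\log_{2}\bigl(\delta_{j}(1-\delta_{j})\bigr)\leq-2N.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{theta}
For $N\geq1$, the formula
\[
\theta_{N}=\forall x_{1}\forall x'_{1}\ldots\forall x_{N}\forall x'_{N}\exists y\bigwedge_{j=1}^{N}(F_{j}x_{j}y\wedge\neg F_{j}yx'_{j})
\]
is satisfiable, and $\mu(\theta_{N})=4^{N}$.
\end{thm}

\begin{proof}
There are $N$ opposed pairs, each with an obstruction O3. So $\mu(\theta_{N})\leq4^{N}$ by Theorem \ref{criterion}. For $f=f_{y}$, a solution of (\ref{forbidden}) is a collision for the $j$th pair. Hence, Theorems \ref{semantic} and \ref{entropy} give $\mu(\theta_{N})\geq4^{N}$.
\end{proof}

In $\theta_{N}$, each literal belongs to only one opposed pair. To prove Theorem \ref{literals}, the same $N=pq$ constraints must be expressed by $p+q$ literals. Universal quantifiers at the end of the prefix make this possible.

\begin{proof}[Proof of Theorem \ref{literals}]
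There are at most $pq$ opposed pairs, so the upper bound follows from Theorem \ref{criterion}.

For the lower bound, let $I=\{1,\ldots,p\}\times\{1,\ldots,q\}$. Take a predicate letter $F$ with one block of two positions for each $\kappa\in I$. Define atomic formulae $A_{1},\ldots,A_{p}$ and $B_{1},\ldots,B_{q}$ with this letter as follows:
\begin{itemize}
\item Block $\kappa$ of $A_{i}$ is $x_{\kappa}y$ if the first component of $\kappa$ is $i$, and $z_{\kappa}z'_{\kappa}$ otherwise.
\item Block $\kappa$ of $B_{j}$ is $yx'_{\kappa}$ if the second component of $\kappa$ is $j$, and $z_{\kappa}z'_{\kappa}$ otherwise.
\end{itemize}
Let $\chi$ be the formula
\[
(\forall x_{\kappa}\forall x'_{\kappa})_{\kappa\in I}\;\exists y\;(\forall z_{\kappa}\forall z'_{\kappa})_{\kappa\in I}\;
(A_{1}\wedge\ldots\wedge A_{p}\wedge\neg B_{1}\wedge\ldots\wedge\neg B_{q}).
\]
Block $(i,j)$ provides an obstruction O3 for the pair $A_{i},\neg B_{j}$. So $\chi$ is satisfiable.

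Consider a strategy that separates all pairs. Suppose that two plays satisfy $a(x_{\kappa})=b(y)$ and $a(y)=b(x'_{\kappa})$ for some $\kappa=(i,j)$. Then $A_{i}$ under $a$ and $B_{j}$ under $b$ agree in block $\kappa$. In every other block $\lambda$, at least one of the two formulae contains $z_{\lambda}z'_{\lambda}$. These variables occur in no other block, and their values can be changed without affecting $y$. We can therefore change them so that all blocks agree. This is a collision, contrary to our assumption. Thus, $f_{y}$ satisfies the hypothesis of Theorem \ref{entropy} with $N=pq$, and $\mu(\chi)\geq4^{pq}$.

Finally, the maximum of $pq$ subject to $p+q=r$ is $\lfloor r^{2}/4\rfloor$, and formulae with $pq=0$ have a model with one element.
\end{proof}

\section{Decision in Logarithmic Space}\label{decision}

In general unification, one identification of terms can cause another, and this can continue for many rounds. In Definition \ref{graphs}, bridges are added only once. Consequently, two rounds of connectivity tests suffice for a decision.

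\begin{algo}\label{decide}\hfill
\begin{enumerate}
\item For each opposed pair $P$ of $\phi$, do the following:
\begin{enumerate}
\item Determine the pivot, if any, by testing for each existential variable whether its two vertices are connected in $G(P)$.
\item Run through all choices of variables and signs in O1, O2 and O3, and test the required connections in $G^{*}(P)$ or $G(P)$.
\item If no obstruction is found, return `contradictory' and terminate.
\end{enumerate}
\item Return `satisfiable'.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{logspace}]
Algorithm \ref{decide} is correct by Theorem \ref{criterion}. By Reingold's theorem \cite{Reingold}, it can be decided in logarithmic space whether two vertices of an undirected graph are connected. The graph $G(P)$ can be computed from $\phi$ and $P$ in logarithmic space. So can the pivot, by Reingold's theorem, and hence $G^{*}(P)$. Functions computable in logarithmic space are closed under composition, and the loops of the algorithm require only a fixed number of pointers into the input. Therefore, the problem is in $\mathsf L$.

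Deciding whether the vertices $1$ and $2$ of an undirected graph $\Gamma$ on $\{1,\ldots,n\}$ are connected is $\mathsf L$-hard under $\mathsf{NC}^{1}$ reductions \cite{Cook}. Given $\Gamma$, form
\[
\exists v_{1}\exists v_{2}\forall v_{3}\ldots\forall v_{n}(A\wedge\neg B),
\]
where $A$ and $B$ have the same predicate letter, with one position for each pair $(i,j)$ of vertices. In this position, $A$ contains $v_{i}$, while $B$ contains $v_{j}$ if $\{i,j\}$ is an edge and $v_{i}$ otherwise. Each entry depends on at most one bit of the adjacency matrix, so this is an $\mathsf{NC}^{1}$ reduction.

Position $(i,i)$ joins $v_{i}^{+}$ to $v_{i}^{-}$. Hence, $v_{i}^{\sigma}$ and $v_{j}^{\tau}$ are connected in $G^{*}(P)$ iff $i$ and $j$ are connected in $\Gamma$. No universal variable precedes an existential one, which excludes O2 and O3. By Theorem \ref{criterion}, the formula is satisfiable iff $1$ and $2$ are connected.
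\end{proof}

\section{Models from Labels and Tournaments}\label{labels}

The number of opposed pairs may be quadratic in the length of $\phi$, and it is not bounded in terms of the number of quantifiers. Theorem \ref{measures} therefore requires a strategy that treats all pairs at once.

For a universal variable $x$, let $e(x)$ be the number of existential variables before $x$. Let $p(x)$ and $q(x)$ be the numbers of unnegated and of negated literals that contain $x$.

\begin{thm}\label{master}
Let $\phi$ be a satisfiable Herbrand formula with $n$ quantifiers, at least one of them existential. Let $x_{1}<\ldots<x_{k}$ be the universal variables that precede the last existential variable. Then
\[
\mu(\phi)\leq4n^{3}\prod_{i=1}^{k}\bigl(4+\min\{e(x_{i}),\,p(x_{i})q(x_{i})\}\bigr).
\]
\end{thm}

The elements of the model will consist of a label, which takes care of O1 and O2, and a token, which takes care of O3. The tokens are the members of a tournament, i.e., of a set with an asymmetric relation $\to$ that holds in one direction between any two distinct members.

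\begin{thm}\label{tournament}
Let $k\geq0$ and $\gamma=4(k+1)^{2}$. Let $T$ be the union of disjoint sets $T_{0},\ldots,T_{k}$ with $|T_{j}|=\gamma2^{j}$. There is a tournament on $T$ with the following property: for each $j\leq k$ and each $S\subseteq T$ with $|S|\leq j$, some $t\in T_{j}$ satisfies $s\to t$ for all $s\in S$.
\end{thm}

\begin{proof}
It suffices to consider $|S|=j$. Orient all pairs independently and uniformly at random. For fixed $j$ and $S$, the probability that no $t\in T_{j}\setminus S$ is suitable is at most
\[
(1-2^{-j})^{\gamma2^{j}-j}\leq\exp(1-\gamma).
\]
There are at most $(k+1)(\gamma2^{k+1})^{k}$ choices of $(j,S)$. Since $\ln(k+1)\leq k$ and $\ln\gamma\leq2k+2$, the natural logarithm of this number is at most $3k^{2}+4k<\gamma-1$. So with positive probability, no choice fails.
\end{proof}

Let $\phi$ be as in Theorem \ref{master}. By Theorem \ref{criterion}, we can fix an obstruction for each opposed pair $P$. If it is of kind O1 or O2, we also fix a simple path in $G^{*}(P)$ between its two vertices. We let this path start at the vertex of the variable called $w$ in Definition \ref{defobs}, and we call $w$ the \emph{source} of the path.

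\begin{defi}
$E_{i}$ is the set of existential variables $w<x_{i}$ that are the source of one of the fixed paths that use the bridge of $x_{i}$.
\end{defi}

These sets satisfy
\begin{equation}\label{Ebound}
|E_{i}|\leq\min\{e(x_{i}),\,p(x_{i})q(x_{i})\}.
\end{equation}
The first bound is immediate. For the second, let a path for $P$ have source $w<x_{i}$ and use the bridge of $x_{i}$. The ends of the path are existential vertices or belong to a variable before $w$. So $x_{i}^{+}$ and $x_{i}^{-}$ are inner vertices, and each lies on an edge of $G(P)$. Hence, $x_{i}$ occurs in both literals of $P$. There are at most $p(x_{i})q(x_{i})$ such pairs, and each contributes at most one source.

\begin{defi}
Let $k(y)$ be the number of universal variables before $y$. The domain $D$ consists of all triples $(y,h,t)$ such that
\begin{enumerate}
\item $y$ is an existential variable,
\item $h=h_{1}\ldots h_{k(y)}$ is a word with $h_{i}\in E_{i}\cup\{0,1\}$, and
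\item $t\in T_{j}$, where $j$ is the number of letters of $h$ that lie in $\{0,1\}$.
\end{enumerate}
I call $y$ the \emph{tag}, $h$ the \emph{word}, $t$ the \emph{token} and $(y,h)$ the \emph{label} of the triple.
\end{defi}

Each letter $0$ or $1$ doubles the number of available tokens. If $\phi$ has $m$ existential variables, then $m\leq n$ and $k+1\leq n$, and so
\begin{equation}\label{Dsize}
|D|=\sum_{y}\gamma\prod_{i=1}^{k(y)}(|E_{i}|+4)\leq4n^{3}\prod_{i=1}^{k}(|E_{i}|+4).
\end{equation}

The following algorithm defines a strategy on $D$. It runs through the prefix of a play $a$ and records one letter $h_{i}(a)$ for each $x_{i}$. The tournament is that of Theorem \ref{tournament}, and we fix some ordering of $T$.

\begin{algo}\label{play}\hfill
\begin{enumerate}
\item When $x_{i}$ has received its value, proceed as follows:
\begin{enumerate}
\item If $a(x_{i})$ has the same label as $a(u)$ for some $u\in E_{i}$, put $h_{i}(a)=u$.
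\item Otherwise, call $i$ \emph{free in $a$}. Put $h_{i}(a)=1$ if the word of $a(x_{i})$ has an $i$th letter and this letter is $0$. In all other cases, put $h_{i}(a)=0$.
\end{enumerate}
\item When $y$ is reached, let $j$ be the number of indices $i\leq k(y)$ that are free in $a$. Let $t$ be the first member of $T_{j}$ such that $s\to t$ whenever $s$ is the token of $a(x_{i})$ for one of these indices. Put
\[
a(y)=(y,\;h_{1}(a)\ldots h_{k(y)}(a),\;t).
\]
\end{enumerate}
\end{algo}

The variable $u$ in step 1(a) is unique, because $a(u)$ has the tag $u$.

\begin{thm}\label{props}
Let $a,b$ be plays of this strategy, possibly the same.
\begin{enumerate}
\item If $a(y)$ and $b(y)$ have the same label, then $h_{i}(a)=h_{i}(b)$ for all $x_{i}<y$, and $a(u)$ and $b(u)$ have the same label for all $u\leq y$.
\item If $x_{i}<w$ and $h_{i}(a)=h_{i}(b)$, then $a(x_{i})$ and $b(w)$ have different labels.
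\end{enumerate}
\end{thm}

\begin{proof}
(1) is immediate from step 2. For (2), note that the $i$th letter of the word of $b(w)$ is $h_{i}(b)=h_{i}(a)$. If step 1(a) applies to $x_{i}$ in $a$, the word of $a(x_{i})$ has length $k(u)<i$. If step 1(b) applies, $h_{i}(a)$ was chosen so as not to be the $i$th letter of that word. In both cases, the two words differ.
\end{proof}

\begin{proof}[Proof of Theorem \ref{master}]
By (\ref{Ebound}), (\ref{Dsize}) and Theorem \ref{semantic}, it remains to show that the strategy separates every opposed pair $P$. Assume that $(a,b)$ is a collision for $P$. We distinguish two cases according to the obstruction fixed for $P$.

\emph{Case 1: O1 or O2.} Let $w$ be the source of the fixed path, and let $\Lambda$ be the label of the value of its first vertex. I claim that the values of all vertices of the path have the label $\Lambda$.

An edge of $G(P)$ preserves the value. Consider the bridge of a variable $v$. Then $v<y_{*}$ and $a(y_{*})=b(y_{*})$. If $v$ is existential, the bridge preserves the label by Theorem \ref{props}(1). Otherwise, $v=x_{i}$ for some $i$, and $h_{i}(a)=h_{i}(b)$ by the same statement. Say that the path enters the bridge at $x_{i}^{+}$; the other direction is symmetric. By induction, $a(x_{i})$ has the label $\Lambda$, which is the label of $a(w)$ or of $b(w)$. Theorem \ref{props}(2) excludes $x_{i}<w$. Thus, $w<x_{i}$, and so $w\in E_{i}$. Moreover, $w<y_{*}$, so that $a(w)$ and $b(w)$ both have the label $\Lambda$. Step 1(a) now gives $h_{i}(a)=w$. Hence, $h_{i}(b)=w$, which means that $b(x_{i})$ has the label of $b(w)$, namely $\Lambda$. This proves the claim.

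For O1, the values of the two ends of the path have different tags. For O2, they have different labels by Theorem \ref{props}(2), applied to a single play. Either way, the claim is contradicted.

\emph{Case 2: O3.} There are $x_{i}<w$ and $x_{l}<w'$ with
\[
a(x_{i})=b(w')\quad\text{and}\quad b(x_{l})=a(w).
\]
Suppose that $i$ is not free in $a$, say $h_{i}(a)=u$. Then $a(u)$ has the same label as $a(x_{i})=b(w')$. Comparing tags shows that $u=w'$, and Theorem \ref{props}(1) yields $h_{l}(a)=h_{l}(b)$. Furthermore, $x_{l}<w'=u<x_{i}<w$. By Theorem \ref{props}(2), with the roles of the plays exchanged, $b(x_{l})$ and $a(w)$ have different labels, which is false. So $i$ is free in $a$. By symmetry, $l$ is free in $b$.

Let $s$ be the token of $a(x_{i})=b(w')$, and let $t$ be the token of $b(x_{l})=a(w)$. Step 2 gives $s\to t$ in the play $a$ and $t\to s$ in the play $b$. This contradicts the asymmetry of $\to$.
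\end{proof}

\section{Length and Number of Quantifiers}\label{quantifiers}

Step 1(a) of Algorithm \ref{play} makes a witness record which earlier witness has been chosen for a universal variable. This section shows that a formula can enforce such a record. The device is formula (\ref{ex1}).

\begin{thm}\label{prefix}
Let $\Pi$ be a prefix with at least one existential quantifier, and let $x_{1}<\ldots<x_{k}$ be the universal variables before its last existential variable $y$. There is a satisfiable Herbrand formula $\phi$ with prefix $\Pi$ and only ternary predicate letters such that
\[
\mu(\phi)\geq\prod_{i=1}^{k}\max\{1,e(x_{i})\}.
\]
\end{thm}

\begin{proof}
Let $J=\{i:e(x_{i})\geq2\}$. If $J$ is empty, any single literal will do. Otherwise, for each $i\in J$ and all existential variables $u<w<x_{i}$, take a new predicate letter $F$ and include the literals
\begin{equation}\label{gadget}
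Fyx_{i}w\quad\text{and}\quad\neg Fyux_{i}
\end{equation}
in the matrix. As in Example \ref{exobs}, each opposed pair has an obstruction O1. So $\phi$ is satisfiable.

Take a strategy on $D$ that separates all pairs, and fix $d\in D$. Let $g$ be any function that assigns to each $i\in J$ an existential variable $g(i)<x_{i}$. Let $a_{g}$ be the play in which $x_{i}$ receives the value of $g(i)$ for $i\in J$ and all other universal variables receive $d$. It suffices to show that the elements $a_{g}(y)$ are pairwise distinct.

Let $i$ be the least index at which $g$ and $g'$ differ, say $u=g(i)<w=g'(i)$. The plays $a_{g}$ and $a_{g'}$ agree on all variables before $x_{i}$. Therefore,
\[
a_{g}(x_{i})=a_{g}(u)=a_{g'}(u)\quad\text{and}\quad a_{g}(w)=a_{g'}(w)=a_{g'}(x_{i}).
\]
If $a_{g}(y)=a_{g'}(y)$, then $(a_{g},a_{g'})$ would be a collision for (\ref{gadget}).
\end{proof}

\begin{exa}
For the alternating prefix $(\exists\forall)^{k}\exists$, we have $e(x_{i})=i$. By Theorems \ref{master} and \ref{prefix}, the largest value of $\mu(\phi)$ for this prefix lies between $k!$ and $(2k+1)^{3}(k+4)!/6$.
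\end{exa}

\begin{proof}[Proof of Theorem \ref{measures}]
A satisfiable formula without existential quantifiers has a model with one element. For the upper bounds, we may therefore use Theorem \ref{master}.

(1) Let $\phi$ have length at most $\ell$. Each $x_{i}$ accounts for two symbols of the prefix and for at least $p(x_{i})+q(x_{i})$ symbols of the matrix. Since $4+pq\leq2^{p+q+2}$ for all integers $p,q\geq0$, Theorem \ref{master} gives
\[
\mu(\phi)\leq4\ell^{3}2^{\ell}.
\]
Conversely, $\theta_{N}$ has length $O(N)$, and $\mu(\theta_{N})=4^{N}$ by Theorem \ref{theta}.

(2) Let $\phi$ have $n$ quantifiers, $m\geq1$ of them existential. Then $k\leq n-m$ and $e(x_{i})\leq m-1$ for $i\leq k$. By Theorem \ref{master},
\[
\mu(\phi)\leq4n^{3}(m+3)^{n-m}\leq4n^{3}M(n+3).
\]
For $1\leq m\leq n-1$, Theorem \ref{prefix} with the prefix $\exists^{m}\forall^{n-1-m}\exists$ gives $H(n)\geq m^{n-1-m}$. Hence, $H(n)\geq M(n-1)$.

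The definition of $M$ implies $M(n+1)\leq nM(n)$. Consequently,
\[
M(n)/n\leq H(n)\leq4(n+2)^{6}M(n).
\]
Finally, the concave function $m\mapsto(n-m)\ln m$ has its real maximum where $m(1+\ln m)=n$, i.e., at $m=(1+o(1))\,n/\ln n$. Its value there, and at the neighbouring integers, is $n(\ln n-\ln\ln n-1+o(1))$.
\end{proof}

\section{Outlook}\label{outlook}

A closed formula that is built from literals by conjunction and quantification alone (a $\wedge$-NNF in the terminology of \cite{Lampert}) is equivalent to a Herbrand formula with the same numbers of quantifiers and of literals of each sign. Thus, Theorems \ref{literals} and \ref{measures}(2) hold unchanged for these formulae. The upper bounds also apply, disjunct by disjunct, to their disjunctions, which are the formulae that Lampert's procedure is designed to decide.

Only the bound for literals is exact. Theorem \ref{measures} leaves open the base of the exponential in (1) and the polynomial factor in (2). For an individual prefix, the bounds of Theorems \ref{master} and \ref{prefix} may differ by an exponential factor if many of the numbers $e(x_{i})$ are small. An exact answer for individual formulae would include the solution of a classical problem. Indeed,
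\[
\forall x_{1}\ldots\forall x_{k}\exists y\bigwedge_{i=1}^{k}(Fx_{i}y\wedge\neg Fyx_{i})
\]
has a model of a given finite size iff there is a tournament of that size in which any $k$ members have a common successor. The least such size is the subject of Sch\"utte's problem; cf.\ \cite{Erdos}.

Finally, the formula $\chi$ in section \ref{lower} uses a predicate letter with $2pq$ positions. If the arity is bounded, the length of a formula without vacuous quantifiers is linear in its number $r$ of literals, and the worst case drops from $4^{\lfloor r^{2}/4\rfloor}$ to $2^{O(r)}$ by Theorem \ref{measures}(1). By Theorem \ref{theta}, it is still at least $4^{\lfloor r/2\rfloor}$ for binary letters. How the exact value depends on the arity remains to be determined.

\end{document}
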